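# Gaussian estimates of Gaussian densities in high and ultra high dimensions: asymptotic completeness, its threshold, and the $L_1$ minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article asks whether anything is lost, under $L_1$ loss, when a normal density on $\mathbb R^p$ is estimated from $n$ observations by another normal density instead of an arbitrary one. Randomized estimates are allowed throughout.

The covariance is known in Sections 2 and 3. Every density estimate is matched, at all means simultaneously, by a plug-in estimate that uses $m$ more observations. The error tends to zero as $m\to\infty$, uniformly in $n$ and $p$. For star-shaped sets of means whose quadratic minimax risk $r_n^2$ satisfies $nr_n^2\to\infty$, the minimax $L_1$ risk over all density estimates is asymptotic to $4\Phi(r_n/2)-2$, however fast $p$ grows.

The covariance is unknown in Section 4, and a threshold appears. Gaussian estimates match every density estimate based on the same sample, up to a uniform additive $o(1)$, if and only if $p=o(n)$. When $\liminf p/n>0$, allowing a fixed number of non-Gaussian directions is still not enough, even with $o(n)$ more observations. In every dimension, it is enough to allow $k$ such directions and $m$ more observations, with $k,m\to\infty$ arbitrarily slowly.

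*Keywords and phrases:* density estimation, $L_1$ error, plug-in estimate, complete class, minimax risk, regularization, sparsity, Gaussian.

**Contents**

1. Introduction
2. Known covariance (2.1. The theorems)
3. Examples
4. Unknown covariance (4.1. Preview of the results; 4.2. The theorems)

## 1. Introduction

The usual way to estimate a high dimensional Gaussian density is to estimate its parameters, with regularization if necessary, and substitute them into the model. DasGupta and Lahiri (2012) studied this procedure for $N_p(\theta,I)$ under the $L_1$ error
$$\rho(f,g)=\int|f-g|.$$
They showed that maximum likelihood loses consistency when $p$ reaches the order of $n$, and that the James–Stein estimate restores it when $\|\theta\|$ is small enough. They left other regularizers, such as hard thresholding, for later study. Their analysis rests on the identity
$$\rho(f_a,f_\theta)=\Psi(\|a-\theta\|),\qquad \Psi(r)=4\Phi(r/2)-2,\tag{1.1}$$
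where $f_\theta$ is the $N_p(\theta,I)$ density.

Behind these results is the question of how well the density can be estimated at all, given some information about the parameters. Identity (1.1) does not answer it, because a density estimate need not be Gaussian. Projecting an arbitrary estimate onto the model can double its error (see Devroye and Lugosi (2001) for minimum distance methods). A factor of two is harmless for rates, but it destroys exact constants. At the boundary of consistency, where the error has a limit in $(0,2)$, it can make a bound vacuous.

There is good reason to doubt the plug-in principle. Under Kullback–Leibler loss, plug-in estimates are improved by predictive densities; see Aitchison (1975), George, Liang and Xu (2006), and Mukherjee and Johnstone (2015). Under $L_1$ loss, Kubokawa, Marchand and Strawderman (2017) improve the maximum likelihood plug-in by shrinkage and, in one dimension, by expanding its scale. The $L_1$ minimax theory of Gaussian models in Devroye, Mehrabian and Reddad (2020) and Ashtiani et al. (2020) determines rates up to constant or logarithmic factors, which cannot separate Gaussian from non-Gaussian estimates.

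We compare Gaussian estimates with all density estimates, with no loss of a constant factor. The comparison is made at every parameter value. It therefore applies at once to every prior, every sparsity assumption, and every adaptive procedure.

Section 2 treats a known covariance. The main step is geometric. Apart from a few directions, the means in an $L_1$ ball around an *arbitrary* density have no greater spread than those in a ball around a Gaussian. This gives the completeness of plug-in estimates and an exact formula for the minimax risk. Section 3 applies the formula to maximum likelihood, the James–Stein estimate, and hard thresholding.

Section 4 treats an unknown covariance. We prove that the plug-in principle is asymptotically valid exactly when $p=o(n)$, although the model then has about $p^2/2$ parameters. Beyond this threshold there are Gaussian models in which every Gaussian estimate misses the minimax risk by a fixed amount. We also identify a class of estimates that repairs this failure in all dimensions.

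## 2. Known covariance

An estimate is a measurable function of the data and, possibly, of independent random variables. Density estimates take values in the separable metric space of Lebesgue probability densities with the metric $\rho$. We write
$$\omega(f,g)=\int\min(f,g)=1-\tfrac12\rho(f,g)$$
for the *overlap* of two densities. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

In this section the observations are iid with density $f_\theta$, $\theta\in\mathbb R^p$. Note that $\Psi$ is increasing, concave and $1$-Lipschitz, with $\Psi(0)=0$ and $\Psi(\infty)=2$.

### 2.1. The theorems

We begin with a covering lemma, which is used again in Section 4.

**Lemma 1.** *Let $q$ be a density, let $0<\delta<1$, and let $\mathcal S$ be a set of densities $f$ with $\omega(q,f)\ge\delta$. There are at most $2/\delta$ members of $\mathcal S$ such that every $f\in\mathcal S$ has overlap at least $\delta^2/9$ with one of them.*

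*Proof.* Suppose $f_1,\dots,f_J\in\mathcal S$ have pairwise overlaps below $\delta^2/9$. For nonnegative numbers, $\max_j a_j\ge\sum_ja_j-\sum_{i<j}\min(a_i,a_j)$. Hence
$$1\ge\int\max_j\min(q,f_j)\ge J\delta-\frac{J^2\delta^2}{18}.$$
This is impossible for $J=\lceil2/\delta\rceil\le3/\delta$. A maximal family of this kind has the required property. □

If $q$ is Gaussian with identity covariance, (1.1) shows that $\{\theta:\rho(q,f_\theta)\le\Psi(r)\}$ is a ball of radius $r$. For general $q$ this set can have arbitrarily large diameter. For instance, $(f_a+f_b)/2$ is within distance $1$ of both $f_a$ and $f_b$. The first theorem confines such behavior to a small subspace.

**Theorem 2.1 (The Shape of an $L_1$ Ball).** *For each $R<\infty$ there is a constant $C=C(R)$ with the following property. For every $p$, every density $q$ on $\mathbb R^p$, every $0<r\le R$ and every integer $k\ge1$, there is a linear subspace $W$ of dimension at most $Ck$ such that*
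$$\rho(q,f_\theta)\le\Psi(r)\quad\Longrightarrow\quad \operatorname{dist}(\theta,W)\le r(1+1/k).$$

*Proof.* Constants depend only on $R$. Let $S=\{\theta:\rho(q,f_\theta)\le\Psi(r)\}$, a closed set.

*Step 1: Reduction to a ball.* If $\Psi(r)\le1/2$, the triangle inequality and (1.1) show that $S$ has diameter at most $Cr$. Otherwise $r>1/2$, and we apply Lemma 1 with $\delta=1-\Psi(R)/2$. In either case $S$ is covered by at most $C$ balls of radius $br$, where $b=b(R)\ge1$.

We may treat each ball separately, and then take the span of all the centers and all the resulting subspaces. After a translation, we may thus assume that $S$ is a nonempty compact subset of $\{\|\theta\|\le br\}$.

*Step 2: A greedy basis.* We use the standard greedy construction (see Binev et al. (2011)). Put $W_0=\{0\}$. Choose $\theta_i\in S$ at maximal distance $s_i$ from $W_{i-1}$, and let $W_i$ be the span of $W_{i-1}$ and $\theta_i$. Then $br\ge s_1\ge s_2\ge\cdots$. While $s_i>0$, let $u_i$ be the corresponding Gram–Schmidt unit vectors, so that $u_i'\theta_i=s_i$.

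Fix $N\ge4$ and suppose $s:=s_{2N}>r$. Put $\mathcal I=\{N+1,\dots,2N\}$ and $d^2=s_N^2-s^2$. Since $\operatorname{dist}(\theta_i,W_N)\le s_N$, each $i\in\mathcal I$ satisfies
$$u_i'\theta_i\ge s,\qquad \sum_{j\in\mathcal I,\ j\ne i}(u_j'\theta_i)^2\le d^2.\tag{2.1}$$

*Step 3: Rank tests.* Let $\alpha=\Phi(-s/2)$ and $K=\lceil N\alpha\rceil$. Let $\psi_i(y)$ be the indicator that $u_i'y$ is among the $K$ largest of $(u_j'y)_{j\in\mathcal I}$. Then $\sum_i\psi_i=K$ almost everywhere. Whatever $q$ may be, it follows that
$$\frac1N\sum_{i\in\mathcal I}E_{\theta_i}\psi_i-\frac KN=\frac1N\sum_{i\in\mathcal I}\int\psi_i\,(f_{\theta_i}-q)\le\frac{\Psi(r)}2.\tag{2.2}$$

Let $\pi(a,c)$ be the expectation of $\psi_i$ when its own coordinate has mean $a$ and the other coordinates have mean vector $c\in\mathbb R^{N-1}$. This function is increasing and $1$-Lipschitz in $a$, and symmetric in $c$. It is unchanged when a common constant is added to all $N$ means.

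For $\|c\|\le d$, write $c=\bar c\mathbf 1+c^\circ$, where the coordinates of $c^\circ$ sum to zero. Since $|\bar c|\le d/\sqrt{N-1}$,
$$\pi(s,c)\ge\pi(s,c^\circ)-d/\sqrt{N-1}.$$
By symmetry, $\pi(s,c^\circ)$ can be computed under the mixture of the laws $N(c^\circ_\sigma,I)$ over a uniform permutation $\sigma$. The $\chi^2$ divergence of this mixture from $N(0,I)$ is $Ee^x-1$, where $x=\langle c^\circ,c_\sigma^\circ\rangle$. Here
$$|x|\le d^2,\qquad Ex=0,\qquad Ex^2=\|c^\circ\|^4/(N-2).$$
The divergence is therefore at most $d^4e^{d^2}/(N-2)$. As $d\le bR$, (2.1) gives
$$E_{\theta_i}\psi_i\ge\pi(s,0)-Cd/\sqrt N.\tag{2.3}$$

Next let $T$ be the $K$th largest of $N-1$ independent standard normals. Then $U=\Phi(-T)$ has the $\mathrm{Beta}(K,N-K)$ law. Thus $EU=K/N$, $E(U-\alpha)^2\le1/N$, and
$$\pi(s,0)-K/N=EG(U),\qquad G(u)=\Phi(s+\Phi^{-1}(u))-u.$$
We have $G\ge0$, $G(\alpha)=\Psi(s)/2\le s/2$ and $G'(\alpha)=0$. Also $\Phi(-bR/2)\le\alpha\le1/2$, and differentiation gives $|G''|\le Cs$ on $|u-\alpha|\le\alpha/2$. Consequently $G(u)\ge\Psi(s)/2-Cs(u-\alpha)^2$ on all of $(0,1)$, and
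$$\pi(s,0)-K/N\ge\Psi(s)/2-Cs/N.\tag{2.4}$$

*Step 4: A recursion.* The derivative $\Psi'$ is bounded away from zero on $[0,bR]$. So (2.2)–(2.4) yield
$$s-r\le C\big(d/\sqrt N+r/N\big).$$
Put $x_N=N(s_N/r-1)_+$. Then $d^2\le s_N^2-r^2\le(b+1)r^2x_N/N$, and hence
$$x_{2N}\le C(\sqrt{x_N}+1).$$
This also holds when $s_{2N}\le r$. Since $x_4\le4b$, the sequence $x_N$ is bounded by a constant $C'\ge4$ along $N=4,8,16,\dots$. Take $W=W_N$ for the first such $N\ge C'k$. □

To turn this into a statistical statement we use two published results.

**(LB)** (Leung and Barron (2006).) Let $Y\sim N_p(\theta,I/m)$. Given finitely many linear subspaces $W_a$ and positive weights $w_a$ with $\sum w_a\le1$, an exponentially weighted average $\hat\theta$ of the projections of $Y$ satisfies
$$E_\theta\|\hat\theta-\theta\|^2\le\min_a\Big\{\operatorname{dist}(\theta,W_a)^2+\frac{\dim W_a+4\log(1/w_a)}m\Big\}.$$

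**(B)** (Reverse hypercontractivity; Borell (1982).) Let $Z,\tilde Z$ be independent standard normal vectors, let $0<t<1$, and let $a\ge0$ be bounded and measurable. If $g(Z)=E[a(\sqrt{1-t}\,Z+\sqrt t\,\tilde Z)\mid Z]$, then
$$E\log g(Z)\ge t^{-1}\log E[a(Z)^t].$$

**Theorem 2.2 (Completeness of Plug-in Estimates).** *Let $\hat f$ be any density estimate based on $n$ observations. Let $m\ge1$ and $0<R<\infty$. The constant $C$ below depends only on $R$.*

*(a) (Any dimension). There is an estimate $\hat\theta$ based on $n+m$ observations such that, for all $\theta$,*
$$E_\theta\rho(f_{\hat\theta},f_\theta)\le E_\theta\rho(\hat f,f_\theta)+\frac C{\sqrt m}+(2-\Psi(R))\,P_\theta\{\rho(\hat f,f_\theta)>\Psi(R)\}.$$
*In particular, if $R$ grows slowly enough with $m$, the excess risk is bounded by a sequence $\varepsilon_m\to0$ that does not depend on $n$, $p$, $\theta$ or $\hat f$.*

*(b) (No additional observations). If $p=o(n^2)$, there is an estimate $\hat\theta$ based on $n$ observations whose excess risk over $\hat f$ is at most $o(1)$, uniformly in $\theta$ and $\hat f$.*

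*(c) (Quadratic risk). There is an estimate $\hat\theta$ based on $n+2m$ observations such that, for all $\theta$, $r\le R$ and $\delta>0$ with $P_\theta\{\rho(\hat f,f_\theta)\le\Psi(r)\}\ge\delta$,*
$$E_\theta\|\hat\theta-\theta\|^2\le\Big(r+\frac C{\sqrt m}\Big)^2+\frac{8(n+m)}{m^2}\log\frac1\delta.$$

*Proof.* We first attach a list of subspaces to each density $q$. Round $q$ to the first element of a fixed countable dense set that lies within distance $\Psi(R+m^{-1/2})-\Psi(R)$ of it. This makes all the choices below measurable. For $1\le j\le\lceil R\sqrt m\rceil+1$, apply Theorem 2.1 to the rounded density, with radius $j/\sqrt m$ and $k=j$. Call the resulting subspace $W_j(q)$.

Suppose $\rho(q,f_\theta)\le\Psi(r)$ with $r\le R$. By concavity, the rounded density is within $\Psi(r+m^{-1/2})$ of $f_\theta$. For $j=\lceil r\sqrt m\rceil+1$ we therefore have $\operatorname{dist}(\theta,W_j(q))\le r+3/\sqrt m$ and $\dim W_j(q)\le Cj$. It follows that
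$$\operatorname{dist}(\theta,W_j(q))^2+\frac{\dim W_j(q)+4\log(8j^2)}m\le\Big(r+\frac C{\sqrt m}\Big)^2.\tag{2.5}$$

For part (a), condition on $\hat f$. Apply (LB) to the mean of the last $m$ observations, with subspaces $W_j(\hat f)$ and weights $1/(8j^2)$. If $\rho(\hat f,f_\theta)=\Psi(r)$ with $r\le R$, then (1.1), (2.5) and Jensen's inequality bound the conditional risk by $\Psi(r)+C/\sqrt m$. Otherwise we bound it by $2$.

For part (b), fix $R$ and $m$. The symmetrized Kullback–Leibler divergence between the laws of $\bar X_n$ and $\bar X_{n+m}$ is
$$\frac{pm^2}{2n(n+m)},\tag{2.6}$$
which tends to zero. Draw $n+m$ observations from the conditional law of a sample given its mean, with the mean set equal to $\bar X_n$. This conditional law is free of $\theta$. By Pinsker's inequality, the result is within $o(1)$ of a true sample in total variation. Apply part (a) to it, and then let $m$ and $R$ increase slowly. This device is the sample amplification of Axelrod et al. (2024).

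For part (c), put $N=n+m$. From the first $N$ observations form
$$\bar X^{(i)}=\bar X_N+(1/n-1/N)^{1/2}\xi_i,\qquad i=1,2,\dots,$$
with independent standard normal vectors $\xi_i$. Complete each $\bar X^{(i)}$ independently to a sample of size $n$ with that mean, and let $\hat f_i$ be the estimate computed from it. Each $\hat f_i$ has the law of $\hat f$, and they are iid given $\bar X_N$.

Let $J$ be the first $i$ with $\rho(\hat f_i,f_\theta)\le\Psi(r)$, and let $g$ be the success probability of one trial given $\bar X_N$. Apply (B) with $t=m/N$, where $a(z)$ is the success probability given $\sqrt n(\bar X^{(1)}-\theta)=z$. Since $a^t\ge a$ and $E[J\mid\bar X_N]=1/g$,
$$E\log J\le E\log(1/g)\le\frac Nm\log\frac1\delta.\tag{2.7}$$

Now apply (LB) to the mean of the last $m$ observations. Use the subspaces $W_j(\hat f_i)$ for $i\le\lceil e^p\rceil$, with weights $1/(8i^2j^2)$, together with $\mathbb R^p$, with weight $1/2$. The conditional quadratic risk is at most
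$$(r+C/\sqrt m)^2+8(\log J)/m.$$
This follows from (2.5) if $J\le\lceil e^p\rceil$, and from the subspace $\mathbb R^p$ otherwise. Taking expectations and using (2.7) completes the proof. □

For $\Theta\subset\mathbb R^p$, define
$$M_n(\Theta)=\inf_{\hat f}\sup_{\theta\in\Theta}E_\theta\rho(\hat f,f_\theta),\qquad r_n^2(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\|\hat\theta-\theta\|^2.$$
The infima are over all estimates based on $n$ observations. In particular, $\hat\theta$ need not lie in $\Theta$.

**Theorem 2.3 (The Exact Minimax Risk).**

*(a) (Arbitrary parameter sets). For each $\varepsilon>0$, as $n\to\infty$, uniformly in $p$ and $\Theta$,*
$$\Psi\big(r_{\lfloor(1+\varepsilon)n\rfloor}(\Theta)\big)-o(1)\le M_n(\Theta)\le\Psi(r_n(\Theta)).$$

*(b) (Star-shaped sets). Let $p_n$ be arbitrary, and let $\Theta_n\subset\mathbb R^{p_n}$ be star-shaped with $nr_n^2(\Theta_n)\to\infty$. Then*
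$$M_n(\Theta_n)=(1+o(1))\Big[4\Phi\Big(\frac{r_n(\Theta_n)}2\Big)-2\Big].$$

*Proof.* The upper bounds follow from (1.1) and Jensen's inequality.

Fix $A<\infty$ and $\varepsilon,\eta>0$. Suppose an estimate has maximum risk at most $\Psi(a)$, where $0<a\le A$. By Markov's inequality, its error is at most $\Psi((1+\eta)a)$ with probability at least
$$\delta=\inf_{0<x\le A}\Big\{1-\frac{\Psi(x)}{\Psi((1+\eta)x)}\Big\}>0.$$
Apply Theorem 2.2(c) with $m=\lfloor\varepsilon n/2\rfloor$. For large $n$, whenever $M_n<\Psi(A)$, we obtain
$$r_{\lfloor(1+\varepsilon)n\rfloor}\le(1+\eta)\Psi^{-1}(M_n)+\frac{C(A,\varepsilon,\eta)}{\sqrt n}.\tag{2.8}$$
In that case $\Psi(r_{\lfloor(1+\varepsilon)n\rfloor})-M_n\le2\eta+C/\sqrt n$. If $M_n\ge\Psi(A)$, the same difference is at most $2-\Psi(A)$. Letting $\eta\downarrow0$ and $A\uparrow\infty$ proves part (a).

For part (b), translate so that $\Theta_n$ is star-shaped about zero. Then $Nr_N^2(\Theta_n)=r_1^2(\sqrt N\,\Theta_n)$ is nondecreasing in $N$. So the left side of (2.8) is at least $r_n/\sqrt{1+\varepsilon}$.

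Along a subsequence on which $\Psi^{-1}(M_n)$ is bounded, (2.8) and $nr_n^2\to\infty$ give $\liminf\Psi^{-1}(M_n)/r_n\ge1$. By concavity, $\liminf M_n/\Psi(r_n)\ge1$. Along a subsequence on which $M_n\to2$, the same conclusion is immediate. □

## 3. Examples

Theorem 2.3 converts known quadratic minimax risks into exact $L_1$ risks. Under the conditions of part (b), Jensen's inequality also shows that an asymptotically minimax estimate of the mean gives a plug-in estimate that is asymptotically minimax among all density estimates.

**Example 1 (No Sparsity).** Let $\Theta=\mathbb R^p$ and $p\to\infty$. Then $r_n^2=p/n$, and
$$M_n\sim4\Phi\big(\tfrac12\sqrt{p/n}\big)-2.$$
The trichotomy that DasGupta and Lahiri found for maximum likelihood therefore belongs to the problem itself. No density estimate improves on it in the worst case.

**Example 2 (The James–Stein Estimate).** Let $p=n$ and $\Theta=\{\|\theta\|\le c\}$, with $c>0$. By Pinsker (1980), $r_n^2\to c^2/(1+c^2)$, and the James–Stein estimate is well known to attain this value. Hence
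$$M_n\to4\Phi\Big(\frac c{2\sqrt{1+c^2}}\Big)-2.$$
This is the limit in Theorem 4.2(c) of DasGupta and Lahiri (2012). Their constant is thus the minimax constant over all density estimates.

**Example 3 (Sparse Means and Hard Thresholding).** Let $\Theta$ consist of the vectors with at most $s$ nonzero coordinates, where $s\to\infty$ and $s/p\to0$. Then $r_n^2\sim2s\log(p/s)/n$, and hard thresholding at a suitable level attains this risk (Donoho et al. (1992); Donoho and Johnstone (1994)). Therefore
$$M_n\sim4\Phi\Big(\sqrt{\frac{s\log(p/s)}{2n}}\Big)-2,$$
with no restriction on the growth of $p$. The risk tends to $0$, to a limit in $(0,2)$, or to $2$, according as $s\log(p/s)/n$ tends to zero, to a positive constant, or to infinity. The hard thresholding plug-in is asymptotically minimax in all three cases.

## 4. Unknown covariance

Let $\mathcal G_p$ be the set of all nonsingular normal densities on $\mathbb R^p$. Let $\mathcal G_{p,k}$ be the set of densities of invertible affine images of $(\zeta,\xi)$. Here $\zeta$ has an arbitrary density on $\mathbb R^j$ for some $j\le\min(k,p)$, and $\xi\sim N_{p-j}(0,I)$ is independent of $\zeta$. These are the densities with at most $k$ non-Gaussian directions, as in Blanchard et al. (2006). In particular, $\mathcal G_{p,0}=\mathcal G_p$.

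We measure the price of using this class by
$$\Delta_k(n,m,p)=\sup_{\hat f}\ \inf_{\hat g}\ \sup_{f\in\mathcal G_p}\big\{E_f\rho(\hat g,f)-E_f\rho(\hat f,f)\big\}.$$
Here $\hat f$ is any density estimate based on $n$ observations, while $\hat g$ uses $n+m$ observations and takes values in $\mathcal G_{p,k}$. Taking $\hat f$ to be a fixed Gaussian shows that $\Delta_k\ge0$. Gaussian estimates are *asymptotically complete* if $\Delta_0(n,0,p)\to0$.

### 4.1. Preview of the results

(a) If $p=o(n)$, Gaussian estimates are asymptotically complete. They then attain, up to an additive $o(1)$, the minimax risk of every submodel and the Bayes risk of every prior. This covers sparse, banded and factor models.

(b) If $p$ is of order $n$ or larger, completeness fails. The obstruction is a variable that is weakly correlated with very many others. The error in estimating the conditional law of the others depends on the value of that variable. It then pays to distort the variable's marginal law, even when that law is known.

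(c) The failure is confined to few directions. No fixed $k$ removes it, but any $k\to\infty$ does, given a slowly growing number of additional observations.

### 4.2. The theorems

Write $\phi$ for the standard normal density in any dimension, and $\mathrm{KL}$ for the Kullback–Leibler divergence. For a subspace $V$, let $\Pi$ be the projection onto $V^\perp$. For a density $q$, let $q^V$ be the product of the marginal of $q$ on $V$ and the standard normal density on $V^\perp$.

The first lemma says when $q^V$ is as good as $q$. It is related to the concentration of typical projections found by Sudakov (1978) and Diaconis and Freedman (1984).

**Lemma 2.** *For every $K,\varepsilon>0$ there is $\beta_0>0$ such that the following holds in every dimension. Let $f,\tilde f$ be iid random elements of $\mathcal G_p$, let $Y\sim\phi$ be independent of them, and put $\ell_f=\log(f/\phi)$. Suppose that $E\|\nabla\ell_f(Y)\|^2<\infty$, that $E\,\mathrm{KL}(f\|\phi)\le K$, and that*
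$$\beta:=E\big|\langle\Pi\nabla\ell_f(Y),\Pi\nabla\ell_{\tilde f}(Y)\rangle\big|\le\beta_0.$$
*Then $E\,\omega(q,f)\le E\,\omega(q^V,f)+\varepsilon$ for every density $q$.*

*Proof.* Fix $T>1$. Let $Y_V$ be the component of $Y$ in $V$. For $0\le t\le T$, put
$$F(y,t)=E\min(t,e^{\ell_f(y)}),\qquad \bar F(Y_V,t)=E[F(Y,t)\mid Y_V].$$
Both functions are concave, nondecreasing and $1$-Lipschitz in $t$. The weak gradient of $F(\cdot,t)$ is $E[e^{\ell_f}1\{e^{\ell_f}<t\}\nabla\ell_f]$. Hence $E\|\Pi\nabla F(Y,t)\|^2\le T^2\beta$. The Gaussian Poincaré inequality on $V^\perp$ gives
$$E\big(F(Y,t)-\bar F(Y_V,t)\big)^2\le T^2\beta.$$
Using the grid $t=jT/N$, $1\le j\le N$, we obtain
$$E\sup_{0\le t\le T}|F(Y,t)-\bar F(Y_V,t)|\le T\big(\sqrt{N\beta}+1/N\big)=:e_0.$$

Let $w=\min(q/\phi,T)$ and $\bar w(Y_V)=E[w(Y)\mid Y_V]$. Then $\bar w\le q^V/\phi$. By the conditional Jensen inequality,
$$\begin{aligned}EF(Y,w(Y))&\le E\bar F(Y_V,\bar w(Y_V))+e_0\\&\le EF(Y,\bar w(Y_V))+2e_0\le E\,\omega(q^V,f)+2e_0.\end{aligned}$$
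Since $\int f\,(\ell_f)_+\le\mathrm{KL}(f\|\phi)+1$, the truncation costs
$$E\,\omega(q,f)-EF(Y,w(Y))\le E\int_{\{\ell_f>\log T\}}f\le\frac{K+1}{\log T}.$$
Choose $T$, then $N$, then $\beta_0$. □

We next record some dimension-free facts about Gaussians. If $f=N(\mu,\Sigma)$ and $\Sigma$ has eigenvalues $s_i$, then
$$\omega(f,\phi)\le\int\sqrt{f\phi}=e^{-\mu'(I+\Sigma)^{-1}\mu/4}\prod_i\Big(\frac{2\sqrt{s_i}}{1+s_i}\Big)^{1/2}.$$
Every factor is at most one. So $\omega(f,\phi)\ge\eta$ confines the $s_i$ to a compact subinterval of $(0,\infty)$. On that interval $-\log\{2\sqrt s/(1+s)\}\ge c(s-1)^2$. Consequently there is $L=L(\eta)\ge1$ such that
$$\|\mu\|^2+\|\Sigma-I\|^2\le L^2,\qquad L^{-1}I\preceq\Sigma\preceq LI.\tag{4.1}$$

These bounds imply $\mathrm{KL}(f\|\phi)\le C(L)$. Recall that $P_f(A)\log(1/P_g(A))\le\mathrm{KL}(f\|g)+\log2$ for every Borel set $A$. By affine invariance, there is therefore $\kappa(\eta,\varepsilon)>0$ such that, for all $f,g\in\mathcal G_p$,
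$$\omega(f,g)\ge\eta,\quad P_g(A)\le\kappa(\eta,\varepsilon)\quad\Longrightarrow\quad P_f(A)\le\varepsilon.\tag{4.2}$$
It follows that, for $f,g,h\in\mathcal G_p$,
$$\omega(f,g)\ge\eta,\quad\omega(g,h)\ge\eta\quad\Longrightarrow\quad\omega(f,h)\ge\kappa(\eta,1/3).\tag{4.3}$$
Indeed, otherwise (4.2) would give both $\{f<h\}$ and its complement $P_g$-probability at most $1/3$.

**Lemma 3.** *For every $0<\varepsilon<1$ there is $\eta>0$ with the following property. For every $p$ and every density $q$, there is a finitely valued Gaussian estimate $f_*$, based on one observation, such that*
$$P_f\{\omega(f_*,f)\ge\eta\}\ge1-\varepsilon$$
*for all $f\in\mathcal G_p$ with $\omega(q,f)\ge\varepsilon$.*

*Proof.* We may assume that such $f$ exist. Lemma 1 gives at most $2/\varepsilon$ Gaussian centers such that each of these $f$ has overlap at least $\eta_0=\varepsilon^2/9$ with a center.

Suppose this covering property holds at level $\eta_i$. If two centers have overlap at least $\varepsilon\kappa(\eta_i,\varepsilon)/2$, delete one of them. By (4.3), the covering property persists at a level $\eta_{i+1}\in(0,\eta_i]$ that depends only on $\eta_i$ and $\varepsilon$. The process stops at some $i\le2/\varepsilon$.

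Let $f_*$ be the remaining center with the largest density at the observation. If the observation is drawn from a center, the probability of choosing a different one is at most the sum of its overlaps with the other centers. This sum is at most $\kappa(\eta_i,\varepsilon)$. Now apply (4.2), and take $\eta=\eta_{\lfloor2/\varepsilon\rfloor}$. □

**Theorem 4.1 (Converting an Arbitrary Density).** *For every $\varepsilon>0$ there are integers $k,m$ and a number $\tau\in(0,1/2)$ such that the following holds for every $p$ and every density $q$ on $\mathbb R^p$.*

*(a) There is an estimate $\hat g$ with values in $\mathcal G_{p,k}$, based on $m$ observations, such that*
$$E_f\rho(\hat g,f)\le\rho(q,f)+\varepsilon\tag{4.4}$$
*for all $f\in\mathcal G_p$.*

*(b) For every positive definite $\Sigma_*$ there is a Gaussian estimate $\hat g$, based on $m$ observations, that satisfies (4.4) for all $f=N(\mu,\Sigma)$ with*
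$$(1-\tau)\Sigma_*\preceq\Sigma\preceq(1+\tau)\Sigma_*.\tag{4.5}$$

*Proof.* It is enough to obtain (4.4) with a numerical multiple of $\varepsilon$, for $\varepsilon<1$.

*Step 1: Reduction to a Bayes problem.* If $\omega(q,f)<\varepsilon$, every estimate has excess risk at most $2\varepsilon$. For the other $f$, use one observation as in Lemma 3, and condition on $f_*$. It remains to treat
$$\mathcal K=\{f\in\mathcal G_p:\omega(f,f_*)\ge\eta\},$$
intersected with (4.5) in part (b). We use $N$ further pairs of observations, where $N$ will depend only on $\varepsilon$. By an affine change of coordinates, take $f_*=\phi$. Then (4.1) holds on $\mathcal K$.

The set $\mathcal K$ is totally bounded under $\rho$. Replacing it by a finite $\varepsilon/N$-net changes excess risks by $O(\varepsilon)$. On the net, the excess risk vectors of randomized estimates form a bounded convex set. By the finite minimax theorem, it suffices to find, for each prior on the net, an estimate with average excess risk $O(\varepsilon)$.

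*Step 2: Reducing the posterior covariance.* This step is a version of the pinning argument (Montanari (2008); Eldan (2020)). Put $t=(\mu,\Sigma-I)$. Let $\bar t_i$ be its posterior mean after $i$ pairs. Let $\lambda_i$ be the largest eigenvalue of its posterior covariance, with unit eigenvector $v=(a,A)$, where $A$ is symmetric.

For the next pair $Y_1,Y_2$, the statistic
$$S=\tfrac12a'(Y_1+Y_2)+\tfrac12(Y_1-Y_2)'A(Y_1-Y_2)-\operatorname{tr}A$$
has mean $\langle v,t\rangle$ and variance at most $2L^2$, given $t$ and the past. Given only the past, it has variance at most $3L^2$, and its covariance with $\langle v,\bar t_{i+1}\rangle$ is $\lambda_i$. By the Cauchy–Schwarz inequality,
$$E\|\bar t_{i+1}-\bar t_i\|^2\ge E\lambda_i^2/(3L^2).$$
The left sides sum to at most $L^2$. So some $i<N$ satisfies $E\lambda_i^2\le3L^4/N$. We use the posterior at this time. With probability at least $1-\varepsilon$,
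$$\lambda_i\le\lambda:=L^2\sqrt{3/(\varepsilon N)}.$$

*Step 3: Choosing the directions.* Fix a posterior with $\lambda_i\le\lambda$. Expectations in this step refer to it. Let $\bar\mu,\bar\Sigma$ be the posterior means of $\mu,\Sigma$. They satisfy (4.1) by convexity. Change coordinates so that $N(\bar\mu,\bar\Sigma)$ becomes $\phi$, and write $D=\Sigma-I$ in the new coordinates. Then (4.1) holds with $L_1=2L^2$ in place of $L$, and
$$E\langle v,(\mu,D)\rangle^2\le\sigma^2\|v\|^2\quad\text{for all }v,\qquad\sigma^2=L^2\lambda.\tag{4.6}$$
For $\gamma>0$, let $V$ be spanned by the eigenvectors of $E[D^2]$ with eigenvalues above $\gamma$. Then $\dim V\le L_1^2/\gamma$.

We now bound the quantity $\beta$ of Lemma 2. Constants depend only on $L$, and a tilde denotes an independent copy. We have
$$\Pi\nabla\ell_f(y)=\Pi\mu+Q(y-\mu),\qquad Q=\Pi D\Sigma^{-1},\qquad\|Q\|\le C.$$
By (4.6), both $E(\mu'\Pi\tilde\mu)^2$ and $E\|\tilde Q'\mu\|^2$ are at most $C\sigma^2$. So the three terms of the inner product that contain $\Pi\mu$ or $\Pi\tilde\mu$ contribute at most $C\sigma$ to $\beta$.

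The last term is $(Y-\mu)'Q'\tilde Q(Y-\tilde\mu)$. Its absolute mean over $Y$ is at most $|\operatorname{tr}Q'\tilde Q|+C\|Q'\tilde Q\|$. Put $G=D\Pi\tilde D$, so that $Q'\tilde Q=\Sigma^{-1}G\tilde\Sigma^{-1}$. Since $\|\tilde\Sigma^{-1}\Sigma^{-1}-I\|\le C$,
$$|\operatorname{tr}Q'\tilde Q|+\|Q'\tilde Q\|\le|\operatorname{tr}G|+C\|G\|.$$
By (4.6), $E(\operatorname{tr}G)^2\le C\sigma^2$. By the choice of $V$,
$$E\|G\|^2=\operatorname{tr}\big[(\Pi E[D^2]\Pi)^2\big]\le\gamma L_1^2.$$
Altogether, $\beta\le C(\sigma+\sqrt\gamma)$.

*Step 4: Conclusion.* The divergences $\mathrm{KL}(f\|\phi)$ are bounded in terms of $L$. Choose $\gamma$ small and $N$ large, depending only on $\varepsilon$, so that Lemma 2 applies. The posterior risk of $q^V$ then exceeds that of $q$ by at most $2\varepsilon$. Also $q^V\in\mathcal G_{p,k}$ for $k=\lceil L_1^2/\gamma\rceil$.

To obtain a measurable estimate, take the first element of a countable dense subset of $\mathcal G_{p,k}$ whose posterior risk is within $\varepsilon$ of the infimum. Its average excess risk is $O(\varepsilon)$. This proves part (a), with $m=2N+1$.

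In part (b), $\bar\Sigma$ also satisfies (4.5). So in Step 3 the operator norm of $D$ is at most $2\tau/(1-\tau)$. Choose $\tau$ so that this is at most $\sqrt\gamma$. Then $V=\{0\}$, and the same argument applies with $k=0$. □

We can now locate the threshold.

**Theorem 4.2 (The Threshold for the Plug-in Principle).** *Let $n\to\infty$ and $p=p_n$.*

*(a) (Below the threshold). If $p=o(n)$, then $\Delta_0(n,0,p)\to0$.*

*(b) (At or above the threshold). If $\liminf p/n>0$, then $\liminf\Delta_k(n,m,p)>0$ for every fixed $k\ge0$ and every $m=o(n)$.*

*(c) (Arbitrary dimension). If $k\to\infty$ and $m\to\infty$, then $\Delta_k(n,m,p)\to0$, uniformly in $n$ and $p$.*

*In particular, Gaussian estimates are asymptotically complete if and only if $p=o(n)$.*

*Proof.* For part (c), round $\hat f$ to a countably valued estimate within distance $\varepsilon$. Condition on its value and apply Theorem 4.1(a).

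For part (a), fix $\varepsilon$, and take $m,\tau$ from Theorem 4.1. Suppose first that $n+m$ observations are available. Let $S_n$ be the unbiased sample covariance of the first $n$. The law of $\Sigma^{-1/2}S_n\Sigma^{-1/2}$ is free of the parameters. Since $p=o(n)$, this matrix tends to $I$ in operator norm, in probability (Davidson and Szarek (2001)).

Round $S_n$ to a countably valued $\Sigma_*$ with $(1-\tau/4)S_n\preceq\Sigma_*\preceq(1+\tau/4)S_n$. Then (4.5) holds with probability tending to one, uniformly in the parameters. Condition on $\Sigma_*$ and the rounded $\hat f$, and apply Theorem 4.1(b). This gives a Gaussian estimate with excess risk at most $2\varepsilon+o(1)$.

We remove the $m$ additional observations as in Theorem 2.2(b), now using the sufficient statistic $(\bar X_n,S_n)$. Its two components are independent, and (2.6) handles the first. For the second, take $\Sigma=I$ by invariance. With $\nu=n-1$, the density of $S_n$ is proportional to $(\det S)^{(\nu-p-1)/2}e^{-\nu\operatorname{tr}S/2}$. Hence the symmetrized divergence between $S_n$ and $S_{n+m}$ equals $\frac m2\{h(\nu+m)-h(\nu)\}$, where
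$$h(\nu)=E\log\det S_n=\sum_{i=0}^{p-1}\Big\{\psi\Big(\frac{\nu-i}2\Big)-\log\frac\nu2\Big\}$$
and $\psi$ is the digamma function. Since $\psi'(x)\le x^{-1}+x^{-2}$, we have $h'(\nu)\le10p^2/\nu^2$ for $\nu\ge2p$. The divergence is thus $O(m^2p^2/n^2)=o(1)$.

So a sample of size $n+m$ can be simulated from one of size $n$, with total variation error $o(1)$, uniformly in the parameters. As $\varepsilon$ is arbitrary, part (a) follows.

For part (b), fix $0<r^2<\liminf p/n$ and put $d=\lfloor r^2n\rfloor$. Consider the Gaussian submodel in which an observation is $(U,W)$, with
$$U\sim N_{k+1}(0,I),\qquad W\mid U\sim N_{p-k-1}(BU,I).\tag{4.7}$$
The first $d$ rows of $B$ are unknown and the others are zero.

*The limiting problem.* For a density $g$ on $\mathbb R^{k+1}$ and $\xi\sim N(0,1)$, put
$$\Omega(g)=\int E\min\big\{g(u),\ \phi(u)e^{r\|u\|\xi-r^2\|u\|^2/2}\big\}\,du.$$
The overlap of $g(u)\phi(w-B_0u)$ with the true density is given by the same formula, with $r\|u\|$ replaced by $\|Hu\|$, where $H=B-B_0$. By (1.1), for every $g$ this overlap differs from $\Omega(g)$ by at most
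$$\int\big|\|Hu\|-r\|u\|\big|\,\phi(u)\,du\le C(k,r)\,\|H'H-r^2I\|.\tag{4.8}$$

Define
$$g_*(u)=\phi(u)\exp\big(zr\|u\|-r^2\|u\|^2/2\big),\tag{4.9}$$
where $z$ makes the integral equal to one. The integral is below one at $z=0$, so $z>0$. Thus $g_*$ is not normal.

For $u\ne0$, the function
$$x\longmapsto E\min\big\{x,\ \phi(u)e^{r\|u\|\xi-r^2\|u\|^2/2}\big\}-\Phi(-z)x$$
is strictly concave on $[0,\infty)$, and its derivative vanishes at $g_*(u)$. Integrating shows that $g_*$ maximizes $\Omega$ over all densities. It also shows that if $\Omega(g_j)\to\Omega(g_*)$, then a subsequence converges to $g_*$ almost everywhere. By Scheffé's theorem, that subsequence converges in $L_1$.

Let $\mathcal N$ be the set of densities on $\mathbb R^{k+1}$ under which $e'U$ is normal for some unit vector $e$. The density $g_*$ is not an $L_1$ limit of members of $\mathcal N$. If it were, compactness of the sphere would give it a normal projection, and spherical symmetry would then make it normal. Therefore
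$$c_0:=\Omega(g_*)-\sup_{g\in\mathcal N}\Omega(g)>0.$$

*An unrestricted estimate.* Take $\hat f(u,w)=g_*(u)\phi(w-\hat Bu)$, where $\hat B$ is the least squares estimate from $n$ observations. Given the $U_i$, the $d$ nonzero rows of $H=B-\hat B$ are iid $N(0,(\sum U_iU_i')^{-1})$. So $H'H\to r^2I$ in probability, and its law is free of $B$. By (4.8), the risk of $\hat f$ tends to $2-2\Omega(g_*)$, uniformly in $B$.

*Estimates in $\mathcal G_{p,k}$.* Give the unknown entries of $B$ independent $N(0,1)$ priors, and let $\bar B$ be the posterior mean after $n+m$ observations. Under the posterior, $H=B-\bar B$ has $d$ iid $N(0,\Gamma)$ rows, where
$$\Gamma=\Big(I+\sum_{i\le n+m}U_iU_i'\Big)^{-1},\qquad n\Gamma\to I\ \text{ in probability}.$$
In the coordinates $(u,w-\bar Bu)$, take $V$ to be the $u$-space. Then
$$\ell_f(u,w)=w'Hu-\|Hu\|^2/2,\qquad\Pi\nabla\ell_f=Hu,\qquad\mathrm{KL}(f\|\phi)=\|H\|^2/2.$$
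The posterior mean of the divergence tends to $(k+1)r^2/2$ in probability. Moreover,
$$\beta\le C\,E\|H'\tilde H\|\le C\sqrt d\,\|\Gamma\|=o_P(1),\qquad E\|H'H-r^2I\|=o_P(1),$$
where the expectations are posterior ones. By Lemma 2 and (4.8), the posterior expected overlap of any density $q$ is at most $\Omega(q_U)+o_P(1)$, uniformly in $q$. Here $q_U$ is the marginal density of $U$ under $q$.

If $q\in\mathcal G_{p,k}$, then under $q$ we can write $U=a+A_1\zeta+A_2\xi$, with $\xi$ a standard normal vector and $\operatorname{rank}A_1\le k$. Some unit vector $e\in\mathbb R^{k+1}$ satisfies $e'A_1=0$, so $q_U\in\mathcal N$. Thus every estimate with values in $\mathcal G_{p,k}$ has Bayes risk at least $2-2\Omega(g_*)+2c_0-o(1)$. Comparison with $\hat f$ gives $\liminf\Delta_k\ge2c_0$, which proves part (b).

The final assertion follows from part (a), and from part (b) applied along a subsequence. □

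**Remarks.** The bound $\Omega(q_U)\le\Omega(g_*)$ shows that the estimate $\hat f$ in part (b) is asymptotically minimax in model (4.7). For $k=0$, its marginal density (4.9) is bimodal, with a cusp at zero, although the true marginal is known to be standard normal.

The errors in Theorem 4.2 are additive. The theorem is therefore most informative when the risks do not tend to zero, whereas Theorem 2.3(b) also gives exact constants for vanishing risks. We have not determined whether the additional observations can be dropped in Theorem 4.2(c), or in Theorem 2.2(a) when $p$ is of order $n^2$ or larger. The general conversions are existence results, and no claim is made about their computational cost.
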